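# A Sharp Channel Threshold for Layered Tensor Decomposition with Unit Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The layered tensor decomposition (LTD) of Yu, Dai and Bai writes a hyperspectral background as $\mathcal C\times_3B$, where the coefficient tensor $\mathcal C$ has $b$ channels, tubes of unit length and low tubal rank. We determine how many channels make these requirements compatible. For a background of $s$ spectra whose abundance tensor has tubal rank $r$, the answer is $b^*=sr+\lfloor s/2\rfloor+2$. If $b\ge b^*$, every such background has an exact decomposition with $B\ge0$ and tubal rank at most $\max\{r,2\}$. If $b<b^*$, almost every $n\times n$ background forces tubal rank of order at least $\sqrt n$, and a decomposition of fixed rank reproduces only $O(n\log n)$ of its $n^2$ pixels. Consequently, the optimal value of LTD on random anomaly-free backgrounds stays bounded as $n\to\infty$ if and only if $b\ge b^*$. The lower bound rests on a sharp sum of squares theorem, which we prove by combining a Lefschetz theorem with a Borsuk–Ulam argument.

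**Keywords:** layered tensor decomposition; tubal rank; unit norm constraint; sums of squares; hyperspectral anomaly detection.

## 1. Introduction

A hyperspectral image assigns a spectrum to each pixel of a scene, and anomaly detection looks for the pixels that a background model fails to explain. The model may be statistical [13] or of low rank [15, 17, 18]. In either case it should explain a scene that contains no anomaly.

Many tensor based detectors first reduce the spectral dimension and then impose low tubal rank [15, 18]. The layered tensor decomposition (LTD) of Yu, Dai and Bai [17] performs both steps in one model. Its first layer writes the image as $\mathcal H=\mathcal C\times_3B$, where $B\ge0$ and every tube of $\mathcal C$ is a unit vector in $\mathbb R^b$. Its second layer treats $\mathcal C$ as a tensor of low tubal rank, on the ground that $\mathcal C$ inherits the spatial structure of $\mathcal H$.

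Unit norm constraints have been combined with rank constraints before. Yang, Gao and Yuan [16] treat matrices of bounded rank with unit rows, where normalization preserves rank. Constraints on individual entries behave differently. They lead to the square root rank [6] and the phaseless rank [8], which are the least ranks of a real and of a complex matrix with prescribed moduli. These are the closest notions we know, and they correspond to one and two free channels. The square root rank can be unbounded on matrices of fixed rank [6, Section 5].

It is therefore not clear that the second layer of LTD is consistent with the first. We ask: *how many channels are needed before a low rank background has a coefficient tensor with unit tubes and low tubal rank?* There are two difficulties. First, two or more spare channels give each pixel a continuum of choices, and $B$ is free as well. Second, the matrix of squared tube lengths of a low rank tensor has bounded rank, so rank comparisons such as [8, Lemma 2.3] give no bound that grows with the image.

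To our knowledge the question has not been considered before. Our contributions are as follows.

1. We show that $b^*=sr+\lfloor s/2\rfloor+2$ channels suffice for every background with $s$ spectra and tubal rank $r$. For $r\ge2$ the tubal rank does not increase.
2. We prove a sharp lower bound on the number of squares needed to represent certain functions on a product of two real varieties.
3. We deduce that $b^*$ channels are necessary for almost every background, for all $s$ and $r$. This remains true if most pixels may be declared anomalous.
4. We show that the same threshold governs the optimal value of the LTD model.

## 2. Preliminaries

Table 1 lists the notation. The topological results that we cite are stated in Appendix A.

**Table 1.** Notations.

| Notation | Description |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $\mathcal X_{ij}$ | the tube $\mathcal X(i,j,:)$, as a column vector |
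| $\bar X^{(k)}$ | the $k$-th frontal slice of the discrete Fourier transform (DFT) of $\mathcal X$ along mode 3 |
| $\mathcal X\times_3B$ | the tensor with tubes $B\mathcal X_{ij}$ |
| $\lVert\cdot\rVert$ | Euclidean or Frobenius norm |
| $\circ$ | Hadamard product |
| $\operatorname{td}(v/K)$ | transcendence degree over the field $K$ of the coordinates of $v$ |
| $H_j$, $H^j$ | singular homology and cohomology with coefficients in $\mathbb F_2$ |
| $\Delta^p$ | the simplex $\{(\theta_0,\dots,\theta_p):\theta_k\ge0,\ \sum_k\theta_k=1\}$ |

**Definition 1** (t-product and tubal rank [10, 11]). For $\mathcal X\in\mathbb R^{n_1\times r\times s}$ and $\mathcal Y\in\mathbb R^{n_2\times r\times s}$, the tensor $\mathcal X*\mathcal Y^T$ has Fourier slices $\bar X^{(k)}(\bar Y^{(k)})^H$. The tubal rank of $\mathcal A$ is $\operatorname{rank}_t(\mathcal A)=\max_k\operatorname{rank}\bar A^{(k)}$.

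By the T-SVD [11], $\operatorname{rank}_t(\mathcal A)\le r$ if and only if $\mathcal A=\mathcal X*\mathcal Y^T$ with factors of the above sizes. The tube $(\mathcal X*\mathcal Y^T)_{ij}$ is a bilinear function, with integer coefficients, of $\mathcal X(i,:,:)$ and $\mathcal Y(j,:,:)$.

**Definition 2** (unit tubes). A tensor $\mathcal C$ has *unit tubes* if $\|\mathcal C_{ij}\|=1$ for all $i,j$.

**Definition 3** (background). Let $s,r\ge1$. An *$(s,r)$-background* is a tensor
$$\mathcal H=\mathcal A\times_3M,\qquad \mathcal A=\mathcal X*\mathcal Y^T,$$
where $\mathcal X\in\mathbb R^{n_1\times r\times s}$, $\mathcal Y\in\mathbb R^{n_2\times r\times s}$, and $M\in\mathbb R^{n_3\times s}$ is non-negative of rank $s$. It is *generic* if the entries of $\mathcal X$ and $\mathcal Y$ are algebraically independent over $\mathbb Q$.

Lebesgue almost every pair $(\mathcal X,\mathcal Y)$ gives a generic background.

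## 3. A channel threshold for layered tensor decomposition

We first recall the model and construct decompositions with $b^*$ channels. Next, we give an algebraic obstruction and transfer it to finite images. Finally, we treat inexact decompositions.

### 3.1. The LTD model

The model of [17] minimizes
$$
\begin{aligned}
F={}&\frac{\lambda_1}2\|B\|^2+\lambda_2\sum_{i,j}\phi(\|(\mathcal E_1)_{ij}\|)+\frac{\lambda_3}2\|\mathcal H-\mathcal C\times_3B-\mathcal E_1\|^2\\
&+\lambda_4\sum_l\psi(\|\mathcal Z(:,l,:)\|)+\lambda_5\sum_{i,j}\phi(\|(\mathcal E_2)_{ij}\|)+\frac{\lambda_6}2\|\mathcal C-\mathcal D*\mathcal Z^T-\mathcal E_2\|^2 .
\end{aligned}\tag{3.1}
$$
The constraints are that $B\ge0$, that $\mathcal C\in\mathbb R^{n_1\times n_2\times b}$ has unit tubes, and that $\mathcal D^T*\mathcal D$ is the identity tensor. The factors $\mathcal D,\mathcal Z$ have $\min\{n_1,n_2\}$ lateral slices, and $\mathcal E_1,\mathcal E_2$ are the anomalies.

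All $\lambda_i$ are positive, and we allow $\lambda_6=\infty$, which gives the constrained form of the model. The penalties are $\phi(x)=\min\{x,1\}$ and a function $\psi$ with $\psi(0)=0$ and $\min\{x/\nu,1\}\le\psi(x)\le1$ for some $\nu>0$.

Without unit tubes, an $(s,r)$-background is fitted by $b=s$, $\mathcal C=\mathcal A$ and $B=M$. With unit tubes, the relevant number of channels turns out to be
$$b^*=sr+\lfloor s/2\rfloor+2 .\tag{3.2}$$

### 3.2. Sufficiency of $b^*$ channels

**Theorem 1.** *Let $\mathcal H$ be an $(s,r)$-background and let $b\ge b^*$. Then $\mathcal H=\mathcal C\times_3B$, where $B\ge0$, the tensor $\mathcal C\in\mathbb R^{n_1\times n_2\times b}$ has unit tubes, and*
$$\operatorname{rank}_t(\mathcal C)\le\max\{r,2\}.$$
*The matrix $B$ can be chosen to depend only on $M,r,b$ and a bound on the entries of $\mathcal X$ and $\mathcal Y$.*

*Proof.* The proof is given in Appendix B. ∎

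**Remark 1.** The construction adapts the classical dilation of a contraction to an isometry [9]. For $s=r=1$ it starts from the unit vector $\big(xy,\ \sqrt{1-x^2}\,y,\ \sqrt{1-y^2}\big)$, each coordinate of which is a function of the row times a function of the column.

### 3.3. A sum of squares obstruction

Fix positive integers $p,d_1,\dots,d_p$ and put $d=\sum_kd_k$. Split $x,y\in\mathbb C^d$ into blocks $x_k,y_k\in\mathbb C^{d_k}$, and set
$$g(x,y)=(x_1^Ty_1,\dots,x_p^Ty_p).$$
Let $q$ be a positive definite real quadratic form in $p$ variables, regarded as a polynomial on $\mathbb C^p$.

Remark 1 shows that a lower bound must allow arbitrary algebraic functions of $x$ and of $y$. We therefore call a pair $(X,x)$ a *real étale chart* if:

- $X$ is a smooth locally closed subvariety of a complex affine space, defined over $\mathbb R$ and having a real point;
- $x:X\to\mathbb C^d$ is a real polynomial map whose differential is everywhere invertible.

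We need two topological lemmas.

**Lemma 1** (Lefschetz vanishing). *Let $(X,x)$ be a real étale chart. Put*
$$U=X\times\{z\in\mathbb C^p:q(z)=1\},\qquad U_y=\{(\xi,z)\in U: z_k=x_k(\xi)^Ty_k\text{ for some }k\}.$$
*There is a dense Zariski open set $\mathbb U\subseteq\mathbb C^d$ such that $H_j(U,U_y)=0$ for all $y\in\mathbb U$ and $j<d+p-1$.*

*Proof.* The proof is given in Appendix C. ∎

**Lemma 2** (Borsuk–Ulam property). *Let $W$ be a metric space with an isometric involution, and let $W_0,\dots,W_p$ be closed invariant subsets. Suppose that:*

1. *some continuous map $\sigma$ from $\Delta^p$ to the fixed point set sends the facet $\theta_k=0$ into $W_k$ for every $k$;*
2. *$H_j(W,\bigcup_kW_k)=0$ for $j\le m+p$.*

*Then every continuous odd map $\omega:W\to\mathbb R^m$ has a zero in $\bigcap_kW_k$.*

*Proof.* The proof is given in Appendix D. ∎

**Theorem 2.** *Let $(X,x)$ and $(Y,y)$ be real étale charts. If real polynomials $f_1,\dots,f_m$ satisfy*
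$$1-q\big(g(x,y)\big)=f_1^2+\dots+f_m^2\quad\text{on }X\times Y,\tag{3.3}$$
*then $m\ge d+1$.*

*Proof.* The proof is given in Appendix E. ∎

**Remark 2.** The use of the Borsuk–Ulam theorem to count squares goes back to Dai, Lam and Peng [4]. The cohomology of an auxiliary variety without real points is used for sums of squares by Benoist [3], following Colliot-Thélène. Lemma 1 follows the method of Beilinson's basic lemma [1]. It needs an extra argument because our hyperplanes all pass through the origin.

### 3.4. Necessity of $b^*$ channels

A decomposition of a finite image need not come from a formula. We show that a decomposition of small rank nevertheless produces an identity (3.3). Transcendence degrees were used in a similar spirit for generic polygons in [7].

The next three lemmas share the following setting. Let $x^1,\dots,x^{n_1},y^1,\dots,y^{n_2}\in\mathbb R^d$ have jointly algebraically independent coordinates. Let $b\le d+p$ and $P\in\mathbb R^{p\times b}$. Let $\mathcal L\in\mathbb R^{n_1\times n_2\times b}$ have tubal rank at most $R$, where $R\ge1$. Put
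$$\Omega=\{(i,j):\|\mathcal L_{ij}\|=1,\ P\mathcal L_{ij}=g(x^i,y^j)\},\qquad N=b(R+p)+d .$$

Write $\mathcal L_{ij}=\beta(u^i,v^j)$, where $u^i,v^j\in\mathbb R^{bR}$ and $\beta$ is bilinear with integer coefficients. Set $\xi^i=(x^i,u^i)$ and $\eta^j=(y^j,v^j)$. Let $K_0\subset\mathbb R$ be the field generated by the entries of $P$. Row $i$ is *free* over a field $K\subseteq\mathbb R$ if $\operatorname{td}(x^i/K)=d$. Free columns are defined in the same way.

**Lemma 3** (most rows are free). *If $K$ is generated over $K_0$ by at most $l$ of the vectors $\xi^i,\eta^j$, then at most $(l+1)N$ rows and at most $(l+1)N$ columns are not free over $K$.*

*Proof.* The transcendence degree $T$ of $K$ over $\mathbb Q$ is at most $pb+l(bR+d)\le(l+1)N$. If $e$ rows are not free, their $ed$ algebraically independent coordinates give $ed\le T+e(d-1)$. Hence $e\le T$. The same argument applies to columns. ∎

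**Lemma 4** (a fitted pixel forces a dependence). *Let $K_0\subseteq K\subseteq\mathbb R$ and $(i,j)\in\Omega$. If row $i$ and column $j$ are free over $K$, then*
$$\operatorname{td}(\xi^i,\eta^j/K)<\operatorname{td}(\xi^i/K)+\operatorname{td}(\eta^j/K).$$
*Equivalently, $\operatorname{td}(\xi^i/K(\eta^j))<\operatorname{td}(\xi^i/K)$.*

*Proof.* Suppose that equality holds. Replace $K$ by its algebraic closure in $\mathbb R$, which changes no transcendence degree. Let $X'$ be the complex zero set of all polynomials over $K$ that vanish at $\xi^i$, and define $Y'$ from $\eta^j$ likewise.

Since $K$ is algebraically closed in $K(\xi^i)$ and in $K(\eta^j)$, both varieties are irreducible over $\mathbb C$. Thus $X'\times Y'$ is irreducible of dimension $\operatorname{td}(\xi^i,\eta^j/K)$. Every polynomial over $K$ that vanishes at $(\xi^i,\eta^j)$ therefore vanishes on $X'\times Y'$. In particular,
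$$\beta(u,v)^T\beta(u,v)=1,\qquad P\beta(u,v)=g(x,y)\qquad\text{on }X'\times Y'.\tag{3.4}$$

The projection $x:X'\to\mathbb C^d$ is dominant because row $i$ is free. By generic smoothness, the points where $X'$ is singular or $x$ is not a submersion lie in a proper closed subset defined over $K$. This subset does not contain $\xi^i$. Hence we can add $\dim X'-d$ of the coordinates $u$ to $x$ so that the resulting map has invertible differential at $\xi^i$.

Restrict to the Zariski open set of smooth points where this differential is invertible, and fix the added coordinates at their values at $\xi^i$. This gives a real étale chart $X\subseteq X'$. Construct $Y\subseteq Y'$ in the same way.

The values of $g$ on $X\times Y$ span $\mathbb C^p$, so $P$ has rank $p$. Put $q(z)=z^T(PP^T)^{-1}z$, and let the rows of $P_\perp$ be an orthonormal basis of $\ker P$. Then
$$c^Tc=q(Pc)+(P_\perp c)^T(P_\perp c)\qquad\text{for all }c\in\mathbb C^b.$$
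By (3.4), the polynomials $f=P_\perp\beta$ satisfy (3.3) with $m=b-p\le d$. This contradicts Theorem 2. ∎

**Lemma 5** (counting fitted pixels).

1. *If $\Omega=[n_1]\times[n_2]$, then $\min\{n_1,n_2\}\le N^2$.*
2. *In all cases, $|\Omega|\le8N^2(n_1+n_2)(1+\ln\max\{n_1,n_2\})$.*

*Proof.* (1) Suppose that $n_1,n_2>N^2$. For $l=1,\dots,N-1$, use Lemma 3 to choose a column $j_l$ that is free over $K_{l-1}$, and put $K_l=K_{l-1}(\eta^{j_l})$. By Lemma 3 again, some row $i$ is free over $K_{N-1}$, and hence over every $K_l$.

By Lemma 4, $\operatorname{td}(\xi^i/K_l)$ decreases at each of the $N-1$ steps. It starts at no more than $bR+d\le N-1$ and ends at no less than $d\ge1$. This is impossible.

(2) Write $e(I,J)=|\Omega\cap(I\times J)|$. We claim that if $n=|I|\ge|J|\ge1$, then some nonempty $I'\subseteq I$ satisfies
$$e(I',J)\le8N^2(1+\ln n)\,|I'| .\tag{3.5}$$
The claim is symmetric in rows and columns. Repeatedly deleting such a set from the larger side therefore proves (2).

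If $n<2N$, take $I'=I$. Otherwise put $L=\lfloor n/(2N)\rfloor$, so that $L\ge n/(4N)$. For $l=1,\dots,L$, let $I_l$ be the set of rows of $I$ that are free over $K_{l-1}$. Among the columns of $J$ that are free over $K_{l-1}$, choose $j_l$ to maximize $\delta_l=e(I_l,\{j_l\})$, and put $K_l=K_{l-1}(\eta^{j_l})$. If there is no such column, put $\delta_l=0$ and $K_l=K_{l-1}$.

The sets of free rows and columns shrink as $l$ grows, so $\delta_1\ge\delta_2\ge\cdots$. The sum $\sum_{i\in I}\operatorname{td}(\xi^i/K_l)$ starts at no more than $Nn$. By Lemma 4, it falls by at least $\delta_l$ at step $l$. Hence $\delta_l\le Nn/l$.

Take $I'=I_L$. Lemma 3 gives $|I'|\ge n-LN\ge n/2$. Let $e_1\ge e_2\ge\cdots$ be the numbers $e(I',\{j\})$ for $j\in J$. At most $lN$ columns are not free over $K_{l-1}$, and $I'\subseteq I_l$. Therefore
$$e_a\le Nn/l\qquad\text{whenever }1\le l\le L\text{ and }a>lN.$$
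For $N<a\le|J|$, take $l=\min\{L,\lfloor(a-1)/N\rfloor\}\ge a/(4N)$. This gives $e_a\le4N^2n/a$, which is also trivially true for $a\le N$. Summing over $a$ yields (3.5). ∎

We can now prove the converse of Theorem 1.

**Theorem 3.** *Let $\mathcal H$ be a generic $(s,r)$-background, let $b<b^*$, and let $B\in\mathbb R^{n_3\times b}$ be arbitrary.*

1. *If $\mathcal C$ has unit tubes and $\mathcal H=\mathcal C\times_3B$, then*
$$\operatorname{rank}_t(\mathcal C)\ge\frac{\sqrt{\min\{n_1,n_2\}}-sr}{b}-\lfloor s/2\rfloor-1 .$$
2. *Let $\operatorname{rank}_t(\mathcal L)\le R$ with $R\ge1$, and put $N=b(R+\lfloor s/2\rfloor+1)+sr$. The number of pixels with $\|\mathcal L_{ij}\|=1$ and $B\mathcal L_{ij}=\mathcal H_{ij}$ is at most*
$$8N^2(n_1+n_2)(1+\ln\max\{n_1,n_2\}).$$

*Proof.* Put $p=\lfloor s/2\rfloor+1$. For $k\in[p]$,
$$\operatorname{Re}\bar A^{(k)}=\operatorname{Re}\bar X^{(k)}\,(\operatorname{Re}\bar Y^{(k)})^T+\operatorname{Im}\bar X^{(k)}\,(\operatorname{Im}\bar Y^{(k)})^T .$$
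If $k=1$ or $k=s/2+1$, the slices are real. In that case let $d_k=r$ and let $x^i_k$ be row $i$ of $\bar X^{(k)}$. Otherwise let $d_k=2r$ and let $x^i_k$ list the real and imaginary parts of that row. Define $y^j_k$ from $\mathcal Y$ likewise.

Then $d=sr$, $b\le b^*-1=d+p$, and $g(x^i,y^j)=(\operatorname{Re}\bar A^{(k)}_{ij})_{k\in[p]}$. The coordinates of the $x^i$ and $y^j$ arise from the entries of $\mathcal X$ and $\mathcal Y$ by an invertible linear map with algebraic coefficients. They are therefore algebraically independent.

Let $P_0$ be the real part of the first $p$ rows of the $s\times s$ DFT matrix, and put $P=P_0(M^TM)^{-1}M^TB$. Then $B\mathcal L_{ij}=\mathcal H_{ij}$ implies $P\mathcal L_{ij}=g(x^i,y^j)$. Both statements now follow from Lemma 5, with $\mathcal L=\mathcal C$ in the first. ∎

**Remark 3.** In (3.1), take $\mathcal L=\mathcal D*\mathcal Z^T$. Any pixel at which both anomalies and both residuals vanish is counted in Theorem 3(2). Thus, for $b<b^*$ and fixed rank, all but $O(n\log n)$ pixels of a generic $n\times n$ background carry a nonzero anomaly or residual. For $b>s$ this count is optimal up to the logarithm, because a tensor supported on one row has tubal rank one and can fit that row.

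### 3.5. Stability analysis

Fix $M$. Let the slices $\mathcal X(i,:,:)$ and $\mathcal Y(j,:,:)$, $i,j\ge1$, be independent, with a common absolutely continuous law of bounded support. Let $\mathcal H^n$ be the resulting $n\times n$ background. It is almost surely generic.

**Theorem 4.** *Let $b<b^*$, $R\ge1$ and $\Lambda>0$. There is $\delta>0$ such that, almost surely, for all large $n$,*
$$\sum_{i,j}\min\big\{1,\ \|\mathcal H^n_{ij}-B\mathcal C_{ij}\|^2+\|\mathcal C_{ij}-\mathcal L_{ij}\|^2\big\}\ge\delta n^2\tag{3.6}$$
*whenever $\|B\|\le\Lambda$, $\mathcal C$ has unit tubes and $\operatorname{rank}_t(\mathcal L)\le R$.*

*Proof.* Let $n_0=N^2+1$, with $N$ as in Theorem 3. For $\mathcal G\in\mathbb R^{n_0\times n_0\times n_3}$ put
$$\chi(\mathcal G)=\min\big\{1,\ \inf\big(\|\mathcal G-\mathcal C\times_3B\|^2+\|\mathcal C-\mathcal L\|^2\big)\big\},$$
where the infimum is taken under the constraints of the theorem. It is attained, because $(B,\mathcal C)$ ranges over a compact set and $\mathcal L$ over a closed set. The function $\chi$ is continuous, and by Theorem 3(1) it is positive on generic backgrounds. Hence $c=\mathbb E\chi(\mathcal H^{n_0})>0$.

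Cut a $k\times k$ array of $n_0\times n_0$ blocks out of $\mathcal H^n$, where $k=\lfloor n/n_0\rfloor$. Restriction to a block does not increase tubal rank. So the left side of (3.6) is at least the sum of $\chi$ over the blocks.

The blocks on each of the $k$ cyclic diagonals are independent. By Hoeffding's inequality, every diagonal contributes at least $ck/2$, except with probability at most $ke^{-c^2k/2}$. The Borel–Cantelli lemma gives (3.6) with $\delta=c/(8n_0^2)$. ∎

**Theorem 5.** *Let $F_n$ be the optimal value of (3.1) for $\mathcal H^n$, with all model parameters fixed. Almost surely, $\sup_nF_n<\infty$ if $b\ge b^*$, and $F_n\to\infty$ if $b<b^*$.*

*Proof.* Let $b\ge b^*$. Take $\mathcal C$ and $B$ from Theorem 1, with $B$ independent of $n$, and put $\mathcal E_1=0$, $\mathcal E_2=0$. The T-SVD gives $\mathcal C=\mathcal D*\mathcal Z^T$, with $\mathcal D$ orthogonal and at most $\max\{r,2\}$ nonzero lateral slices in $\mathcal Z$. Hence $F_n\le\lambda_1\|B\|^2/2+\lambda_4\max\{r,2\}$.

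Let $b<b^*$, fix a positive integer $V$, and consider a feasible point with $F\le V$. Then $\|B\|^2\le2V/\lambda_1$. Write $\mathcal Z=\mathcal Z_1+\mathcal Z_2$, where $\mathcal Z_1$ keeps the lateral slices of norm at least $\nu$. The tensor $\mathcal L=\mathcal D*\mathcal Z_1^T$ has tubal rank at most $V/\lambda_4$, and
$$\|\mathcal D*\mathcal Z_2^T\|=\|\mathcal Z_2\|\le\nu V/\lambda_4 .$$

For any vectors $a_1,a_2,a_3$,
$$\min\{1,\|a_1+a_2+a_3\|^2\}\le3\big(\phi(\|a_1\|)+\|a_2\|^2+\|a_3\|^2\big).$$
Apply this to $\mathcal H^n_{ij}-B\mathcal C_{ij}$ and to $\mathcal C_{ij}-\mathcal L_{ij}$. In each case $a_1$ is the anomaly and $a_2$ is the residual, while $a_3$ is $0$ and $(\mathcal D*\mathcal Z_2^T)_{ij}$, respectively. It follows that the left side of (3.6) is bounded independently of $n$. By Theorem 4, almost surely no such point exists for large $n$. Since $V$ is arbitrary, $F_n\to\infty$. ∎

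## 4. Discussion

### 4.1. Size of the threshold

The threshold depends on the spatial rank, although $b$ is introduced as a spectral dimension. For $s=1,2,3,4$ it equals $r+2$, $2r+3$, $3r+3$ and $4r+4$. The experiments in [17] use $2\le b\le6$. Such values reach the threshold only if $s=1$ and $r\le4$, or if $s\le3$ and $r=1$.

### 4.2. Sums of Hadamard squares

The case $s=1$ has a consequence for matrices. Let $A$ be an $n\times n$ matrix of rank $r$ whose two factors have algebraically independent entries, and put $Q=\mathbf 1\mathbf 1^T-\epsilon^2A\circ A$. For small $\epsilon>0$, identity (B.1) writes $Q$ as a sum of $r+1$ Hadamard squares of real matrices of rank at most $r$.

Suppose that $Q$ is a sum of only $r$ Hadamard squares of real matrices of rank at most $\rho$. Stacking them with $\epsilon A$ gives a tensor with unit tubes, $r+1$ channels and tubal rank at most $r\rho+r$. Theorem 3(1) then gives
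$$\sqrt n\le(r+1)(r\rho+r+1)+r .$$
Thus removing one square raises the required rank from $r$ to order at least $\sqrt n$.

For $r=1$ this is a form of the known unboundedness of square root rank [6]. For $r=2$ it shows that the entrywise square root of $Q$ has phaseless rank of order at least $\sqrt n$. Here $\operatorname{rank}Q\le4$, so the lower bound $\sqrt{\operatorname{rank}Q}$ of [8, Lemma 2.3] gives at most $2$.

### 4.3. Limitations

The constant $\delta$ in Theorem 4 is not explicit, and the bound on $B$ cannot be dropped. Indeed, for $b=s+1$ take
$$\mathcal C_{ij}=\Big(\epsilon\mathcal A_{ij},\sqrt{1-\epsilon^2\|\mathcal A_{ij}\|^2}\Big),\qquad B=\epsilon^{-1}[M,0],\qquad\mathcal L_{ij}=(\epsilon\mathcal A_{ij},1).$$
Then $\mathcal H=\mathcal C\times_3B$, $\operatorname{rank}_t(\mathcal L)\le sr+1$ and $\|\mathcal C_{ij}-\mathcal L_{ij}\|=O(\epsilon^2)$. A large basis can therefore make the modelling error small. Our results concern what LTD can represent, and they make no claim about its detection accuracy on real data.

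## 5. Conclusion

The two layers of LTD are compatible on generic $(s,r)$-backgrounds of all sizes exactly when $b\ge sr+\lfloor s/2\rfloor+2$. At or above this number, an explicit dilation gives unit tubes, a non-negative basis and tubal rank at most $\max\{r,2\}$. Below it, a topological obstruction forces the rank to grow, and sparse anomalies cannot absorb the error. We have not determined the exact growth of the least rank for $s<b<b^*$. It lies between the orders $\sqrt n$ and $n$.

## Appendix A. Preliminaries of topology

Varieties are complex and carry the classical topology.

**(A1) Triangulation** [12]. A locally compact semialgebraic set can be triangulated so that finitely many given closed semialgebraic subsets are subcomplexes. Excision, the Mayer–Vietoris sequence and the relative Künneth formula therefore apply to such subsets.

**(A2) Generic triviality** [14, Corollaire 5.1]. A morphism from a variety to $\mathbb C$ is a locally trivial topological fibration over the complement of a finite set. In particular, it is trivial over every convex set that avoids this finite set.

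**(A3) Artin vanishing** [2, 2.2.5 and 4.1.2]. Let $U$ be smooth of pure dimension $n$, let $\pi:U\to\Pi$ be a morphism with finite fibres, and let $\Pi_0\subseteq\Pi$ be open and affine. Then $H^j_c(\Pi_0,R\pi_*\mathbb F_2)=0$ for $j<n$.

**(A4) Base change.** Let $\pi:U\to\Pi$ be a morphism. Call a holomorphic map $e:T\to\Pi$ *admissible for $\pi$* if the natural map
$$e^*R\pi_*\mathbb F_2\to R(\pi_T)_*\mathbb F_2$$
is an isomorphism, where $\pi_T:U\times_\Pi T\to T$ is the pullback. We use the following facts.

- Admissibility is local on $T$.
- A submersion of manifolds is admissible, since it is locally a product projection with contractible fibre.
- If $e$ is admissible for $\pi$, then $e':T'\to T$ is admissible for $\pi_T$ if and only if $e\circ e'$ is admissible for $\pi$.
- (Generic base change [5, Théorème 1.9], with the comparison between étale and classical cohomology.) For any morphism $\Pi\to\mathbb C^d$, the inclusion of the fibre over $y$ is admissible for $\pi$ for all $y$ in a dense Zariski open set.

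## Appendix B. Proof of Theorem 1

Put $p=\lfloor s/2\rfloor+1$. Call $k\in[p]$ *real* if $k=1$ or $k=s/2+1$, and *complex* otherwise. If there are $p_1$ real and $p_2$ complex indices, then $p_1+2p_2=s$.

**Step 1: dilation.** Rescale the rows of $\bar X^{(k)}$ and $\bar Y^{(k)}$ by constants. For all sufficiently small $\epsilon_1,\dots,\epsilon_p>0$, this gives
$$\epsilon_k\bar A^{(k)}_{ij}=x_{ik}^Hy_{jk},\qquad\|x_{ik}\|<1,\qquad\sum_{k\in[p]}\|y_{jk}\|^2\le1 ,$$
with $x_{ik},y_{jk}\in\mathbb C^r$. These vectors are real when $k$ is real. How small the $\epsilon_k$ must be depends only on $r,s$ and the bound on the entries.

Take Cholesky factorizations $I-x_{ik}x_{ik}^H=T_{ik}^HT_{ik}$, with $T_{ik}$ upper triangular. Define $n_1\times n_2$ matrices by
$$G_{k,0}(i,j)=x_{ik}^Hy_{jk},\qquad G_{k,l}(i,j)=(T_{ik}y_{jk})_l\quad(l\in[r]),$$
$$G_0(i,j)=\Big(1-\sum_k\|y_{jk}\|^2\Big)^{1/2}.$$
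Since $|x_{ik}^Hy_{jk}|^2+\|T_{ik}y_{jk}\|^2=\|y_{jk}\|^2$, we have
$$G_0(i,j)^2+\sum_{k=1}^p\sum_{l=0}^r|G_{k,l}(i,j)|^2=1 .\tag{B.1}$$

For fixed $k$, the rows of all the $G_{k,l}$ lie in the span of the $r$ vectors $((y_{jk})_a)_{j\in[n_2]}$, $a\in[r]$. So every complex linear combination of these matrices has rank at most $r$. The matrices $G_0$ and $G_{k,r}$ have rank at most one, the latter by triangularity.

For complex $k$, replace $G_{k,r}$ by its entrywise modulus. This is real of rank at most one, and (B.1) is preserved. Counting each complex matrix twice, we now have
$$p_1(r+1)+p_2(2r+1)+1=b^*$$
real matrices. Add $b-b^*$ zero matrices to the list.

**Step 2: packing into Fourier slices.** Set $G_{1,0}$ aside. For each real $k$, pair its remaining matrices in increasing order of $l$, and replace each pair $G,G'$ by $G+\sqrt{-1}\,G'$. At most $G_{k,r}$ is left unpaired. All unpaired real matrices now have rank at most one, and we pair them arbitrarily in the same way.

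This produces $\lfloor(b-1)/2\rfloor$ complex matrices, and one further real matrix if $b$ is even. Each has rank at most $\max\{r,2\}$. Define the Fourier slices of $\mathcal C$ as follows.

- The first slice is $\sqrt b\,G_{1,0}$.
- The complex matrices, multiplied by $\sqrt{b/2}$, and their conjugates fill the conjugate pairs of slices.
- If $b$ is even, the remaining real matrix, multiplied by $\sqrt b$, is slice $b/2+1$.

Then $\mathcal C$ is real and has tubal rank at most $\max\{r,2\}$. It has unit tubes by Parseval's identity and (B.1).

**Step 3: positivity of the basis.** Each $G_{k,0}(i,j)$ is a linear function of $\mathcal C_{ij}$ whose coefficients depend only on $r,s,b$. In particular, $G_{1,0}(i,j)=\mathbf 1^T\mathcal C_{ij}/\sqrt b$. Inverting the DFT of $\mathcal A$ gives $\mathcal A_{ij}=B_0\mathcal C_{ij}$, where
$$B_0=\frac1{s\sqrt b\,\epsilon_1}\mathbf 1\mathbf 1^T+B'$$
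and the real matrix $B'$ depends only on $r,s,b,\epsilon_2,\dots,\epsilon_p$. For small $\epsilon_1$, all entries of $B_0$ are positive. Take $B=MB_0$. ∎

## Appendix C. Proof of Lemma 1

The variety $U$ is smooth of pure dimension $n=d+p-1$. Let $\Pi=\prod_k\mathbb P^{d_k+1}$, with homogeneous coordinates $[x_k:z_k:w_k]$. The map
$$\pi:U\to\Pi,\qquad\pi(\xi,z)=\big([x_k(\xi):z_k:1]\big)_{k\in[p]}$$
has finite fibres. Put $\mathcal K=R\pi_*\mathbb F_2$ and
$$D_k(y)=\{z_k=x_k^Ty_k\}\subset\Pi,\qquad D_J(y)=\bigcap_{k\in J}D_k(y),\qquad D(y)=\bigcup_kD_k(y).$$
Then $\pi^{-1}D(y)=U_y$, and $\Pi\setminus D(y)$ is a product of affine spaces.

**Step 1: the universal family.** Fix a nonempty $J\subseteq[p]$. The variety $T_J=\{(a,y):a\in D_J(y)\}$ is smooth. We claim that its projection $e:T_J\to\Pi$ is admissible for $\pi$.

We work near a point $(a,y)$. Let $I$ be the set of $k\in J$ with $a_k=[0:0:1]$. If $I=[p]$, then $\pi$ misses a neighbourhood of $a$, because $q(0)\ne1$, and the claim is trivial there.

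Otherwise put $I^c=[p]\setminus I$ and complete the square:
$$q(z)=q_1(z_{I^c}+Cz_I)+q_2(z_I).$$
For $z_I$ in a small ball $\mathbb B$ about $0$, the function $c(z_I)=\sqrt{1-q_2(z_I)}$ is holomorphic and nonzero. Let $\Pi^\circ\subseteq\Pi$ be the open set where $w_k\ne0$ for $k\in I$ and where, after normalizing these $w_k$ to $1$, we have $z_I\in\mathbb B$. Define
$$\rho:\Pi^\circ\to\Pi'=\prod_{k\in I}\mathbb C^{d_k}\times\prod_{l\in I^c}\mathbb P^{d_l+1},$$
$$\rho=\Big((x_k)_{k\in I},\ \Big(\Big[x_l:\frac{z_l+(Cz_I)_lw_l}{c(z_I)}:w_l\Big]\Big)_{l\in I^c}\Big).$$

The map $(\rho,z_I)$ is a biholomorphism from $\Pi^\circ$ to $\Pi'\times\mathbb B$. Over $\Pi^\circ$ it identifies $\pi$ with $\pi'\times\mathrm{id}_{\mathbb B}$, where
$$\pi':X\times\{q_1=1\}\to\Pi',\qquad\pi'(\xi,\hat z)=\big((x_k(\xi))_{k\in I},([x_l(\xi):\hat z_l:1])_{l\in I^c}\big).$$
So, over $\Pi^\circ$, the map $\pi$ is the pullback of $\pi'$ along the submersion $\rho$. By (A4), it suffices to show that $\rho\circ e$ is a submersion at $(a,y)$. We use two kinds of variation.

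- Keep $a_k$ and $y_k$ fixed for $k\in I$. Then $z_I=0$, and $\rho$ is the identity on the factors $l\in I^c$. If $l\notin J$, then $a_l$ is unconstrained. If $l\in J\setminus I$, then $x_l\ne0$ at $a_l$, since $x_l=0$ would force $z_l=0$. Any small motion of $a_l$ can thus be matched by a motion of $y_l$. These variations give all directions along the projective factors of $\Pi'$.
- For $k\in I$, vary $x_k$ freely and put $z_k=x_k^Ty_k$. These variations project onto all directions along the affine factors of $\Pi'$.

This proves the claim.

**Step 2: a general member.** Apply generic base change to $T_J\to\mathbb C^d$, for each of the finitely many $J$. We obtain a dense Zariski open set $\mathbb U$ such that every inclusion $D_J(y)\to\Pi$ is admissible for $\pi$ when $y\in\mathbb U$.

Fix $y\in\mathbb U$ and omit it from the notation. Consider the Mayer–Vietoris resolution
$$0\to(\mathbb F_2)_{\pi^{-1}D}\to\bigoplus_{|J|=1}(\mathbb F_2)_{\pi^{-1}D_J}\to\bigoplus_{|J|=2}(\mathbb F_2)_{\pi^{-1}D_J}\to\cdots .$$
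Apply $R\pi_*$ and take the stalk at a point $a\in D$. By admissibility, the term indexed by $J$ becomes $\mathcal K_a$ if $a\in D_J$. It is zero otherwise. The sets $J$ with $a\in D_J$ are the faces of a simplex, so the total complex is quasi-isomorphic to $\mathcal K_a$. Hence $D\to\Pi$ is admissible.

**Step 3: vanishing.** By Step 2, the restriction $H^j(U)\to H^j(U_y)$ is identified with $H^j(\Pi,\mathcal K)\to H^j(D,\mathcal K)$. By (A3), $H_c^j(\Pi\setminus D,\mathcal K)=0$ for $j<n$. So the restriction is bijective for $j<n-1$ and injective for $j=n-1$. Therefore $H^j(U,U_y)=0$, and hence $H_j(U,U_y)=0$, for $j<n$. ∎

## Appendix D. Proof of Lemma 2

Suppose that $\omega$ has no zero in $\bigcap_kW_k$. Put $W'=\bigcup_kW_k$, let $\delta_k$ be the distance to $W_k$, and define
$$\Phi=(\omega,\ \delta_1-\delta_0,\dots,\delta_p-\delta_0):W\to\mathbb R^m\times\mathbb R^p .$$
This map is equivariant for $G=\mathbb Z/2$, acting by $-1$ on $\mathbb R^m$ and trivially on $\mathbb R^p$. It has no zero on $W'$, since at such a zero every $\delta_k$ would vanish.

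Write $H_G^*$ for Borel equivariant cohomology, so that $H_G^*(\mathrm{point})=\mathbb F_2[w]$ with $w$ of degree one. Let
$$\mathsf u\in H_G^{m+p}(\mathbb R^{m+p},\mathbb R^{m+p}\setminus0)$$
be the Thom class. Hypothesis (2) and the spectral sequence $H^a(G,H^c(W,W'))\Rightarrow H^{a+c}_G(W,W')$ give $H_G^{m+p}(W,W')=0$. Hence $\Phi^*\mathsf u=0$, and so $(\Phi\sigma)^*\mathsf u=0$ in $H_G^{m+p}(\Delta^p,\partial\Delta^p)$.

On the other hand, $\omega\sigma=0$, because an odd map vanishes at fixed points. In the definition of $\Phi\sigma$, replace $\delta_k(\sigma(\theta))$ by
$$(1-t)\delta_k(\sigma(\theta))+t\theta_k,\qquad t\in[0,1].$$
On $\partial\Delta^p$ one of these numbers is zero, and for $t>0$ they are not all zero. So $\Phi\sigma$ is equivariantly homotopic, as a map of pairs, to
$$\theta\mapsto(0,\theta_1-\theta_0,\dots,\theta_p-\theta_0).$$

This map embeds $\Delta^p$ in $0\times\mathbb R^p$ with the origin in its interior. The mod 2 Euler class of the sign representation $\mathbb R^m$ is $w^m$. Thus $(\Phi\sigma)^*\mathsf u$ is $w^m$ times the generator of $H^p(\Delta^p,\partial\Delta^p)$, which is nonzero. This is a contradiction. ∎

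## Appendix E. Proof of Theorem 2

Suppose that $m\le d$. We shall find a complex point of $X\times Y$ at which all $f_l$ are real and $q(g(x,y))>1$. This contradicts (3.3).

**Step 1: base points.** The real points of $X$ and $Y$ map onto nonempty open subsets of $\mathbb R^d$. Let $\mathbb U$ be as in Lemma 1. Choose real points $\xi^0\in X$ and $\eta^0\in Y$ with
$$y^0=y(\eta^0)\in\mathbb U,\qquad z^0=g(x(\xi^0),y^0)\ne0 .$$
Choose signs $\varsigma_k$ with $\varsigma_kz^0_k\ge0$, and put
$$O=\{z\in\mathbb R^p:\varsigma_k(z_k-z_k^0)\ge0\text{ for all }k\}.$$
The set $O$ is closed and misses the origin, so $\min_Oq>0$.

**Step 2: the row factor.** Put
$$E=X\times\mathbb C^p,\qquad E^k=\{(\xi,z):z_k=x_k(\xi)^Ty^0_k\},\qquad E'=\bigcup_kE^k,\qquad h(\xi,z)=q(z).$$
For $T\subseteq\mathbb C$, a subscript $T$ denotes the part of a space lying over $T$. Write $\mathsf H_j(T)=H_j(E_T,E'_T)$.

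In the coordinates $u=z-g(x(\xi),y^0)$, the pair $(E,E')$ is $X\times(\mathbb C^p,\{u_1\cdots u_p=0\})$. Hence $\mathsf H_*(\mathbb C)=0$.

For $\tau\ne0$, dividing $z$ by $\sqrt\tau$ identifies the pair over $\tau$ with $(U,U_{y^0/\sqrt\tau})$. All but finitely many points of the line $\mathbb Cy^0$ lie in $\mathbb U$. By Lemma 1 and (A2), there is therefore a finite set $\Sigma\subset\mathbb C$ with the following property. If $T$ is convex and avoids $\Sigma$, then $E$ and $E'$ are trivial over $T$. Moreover, for each $\tau\in T$, inclusion gives $\mathsf H_*(\{\tau\})\cong\mathsf H_*(T)$, and
$$\mathsf H_j(T)=0\qquad(j<d+p-1).\tag{E.1}$$

Choose $\alpha\in(0,\min_Oq)$ such that the line $\ell=\{\operatorname{Re}\tau=\alpha\}$ avoids $\Sigma$. Choose $a>\alpha$ larger than the real part of every point of $\Sigma$. Put
$$S=\{\operatorname{Re}\tau\ge\alpha\},\quad S_1=\{\alpha\le\operatorname{Re}\tau\le a\},\quad S_2=\{\operatorname{Re}\tau\ge a\},\quad S_0=S_1\cap S_2 .$$

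Apply Mayer–Vietoris to the two closed half-planes bounded by $\ell$. Since $\mathsf H_*(\mathbb C)=0$, the map $\mathsf H_*(\ell)\to\mathsf H_*(S)$ is onto. Some horizontal segment joins $\ell$ to $S_2$ and avoids $\Sigma$. It follows that $\mathsf H_*(\ell)$ and $\mathsf H_*(S_2)$ have the same image in $\mathsf H_*(S)$. So $\mathsf H_*(S_2)\to\mathsf H_*(S)$ is onto as well.

The exact sequence of the triple $(E_S,\ E_{S_2}\cup E'_S,\ E'_S)$ now embeds $H_j(E_S,E_{S_2}\cup E'_S)$ in $\mathsf H_{j-1}(S_2)$. By (E.1),
$$H_j(E_S,\ E_{S_2}\cup E'_S)=0\qquad(j<d+p).\tag{E.2}$$

**Step 3: the column factor.** Consider the curve
$$\Gamma=\{(\eta,\mu)\in Y\times\mathbb C^*:y(\eta)=\mu y^0\},$$
which has the real point $\gamma^0=(\eta^0,1)$. The map $\mu^{-2}:\Gamma\to\mathbb C$ is a local homeomorphism. By (A2), it is a covering outside a finite set $\Sigma'$.

Choose a real $t>\max\{1,q(z^0)\}$ with $t\Sigma'\cap S_1=\emptyset$. This holds for all large $t$, because each point of $t\Sigma'$ then has real part at most $0$ or greater than $a$. We regard $\Gamma$ as a space over $\mathbb C$ through $\kappa=t\mu^{-2}$. It is trivial over $S_1$.

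Every point of $\Gamma_S$ can be joined within $\Gamma_S$ to $\Gamma_{S_1}$. Indeed, first move it slightly, if necessary, so that it does not lie over $t\Sigma'$, and then lift a path in $S\setminus t\Sigma'$. Hence
$$H_0(\Gamma_S,\Gamma_{S_1})=0 .\tag{E.3}$$

**Step 4: the product.** Put
$$W=E_S\times\Gamma_S,\qquad W_0=\{(e,\gamma)\in W:h(e)=\kappa(\gamma)\},\qquad W_k=E^k_S\times\Gamma_S\quad(k\in[p]).$$
Complex conjugation is an isometric involution of $W$ and preserves each $W_k$.

For $A\in\{E,E'\}$, let
$$Z_T(A)=\{(e,\gamma)\in A_T\times\Gamma_T:h(e)=\kappa(\gamma)\}.$$
Suppose that $T$ is convex and that $A$ or $\Gamma$ is trivial over $T$. Then $Z_T(A)$ is the graph of a map into the contractible factor $T$ of $A_T\times\Gamma_T$. Its inclusion in $A_T\times\Gamma_T$ is therefore a homotopy equivalence.

Since $A$ is trivial over $S_2$, there are deformation retractions of $A_{S_2}$ onto $A_{S_0}$ and of $A_S$ onto $A_{S_1}$. Since $\Gamma$ is trivial over $S_1$, there are deformation retractions of $\Gamma_{S_1}$ onto $\Gamma_{S_0}$ and of $\Gamma_S$ onto $\Gamma_{S_2}$. Hence the three inclusions
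$$Z_{S_1}(A)\subset A_S\times\Gamma_{S_1},\qquad Z_{S_2}(A)\subset A_{S_2}\times\Gamma_S,\qquad Z_{S_0}(A)\subset A_{S_2}\times\Gamma_{S_1}$$
are homotopy equivalences. By Mayer–Vietoris, the inclusion
$$Z_S(A)\subset V(A):=(A_S\times\Gamma_{S_1})\cup(A_{S_2}\times\Gamma_S)$$
is an isomorphism on homology.

The set $E'_S\times\Gamma_S$ meets $Z_S(E)$ in $Z_S(E')$ and meets $V(E)$ in $V(E')$. By Mayer–Vietoris again, the inclusion of
$$\bigcup_{k=0}^pW_k=Z_S(E)\cup(E'_S\times\Gamma_S)$$
in
$$V(E)\cup(E'_S\times\Gamma_S)=(E_S\times\Gamma_{S_1})\cup\big((E_{S_2}\cup E'_S)\times\Gamma_S\big)$$
is an isomorphism on homology. The Künneth formula gives
$$H_*\Big(W,\bigcup_kW_k\Big)\cong H_*(E_S,E_{S_2}\cup E'_S)\otimes H_*(\Gamma_S,\Gamma_{S_1}).$$
By (E.2) and (E.3), this vanishes in all degrees at most $d+p$. Since $m\le d$, hypothesis (2) of Lemma 2 holds.

**Step 5: the real simplex.** The point $z^0$ lies inside the real ellipsoid $q=t$. For $\theta\in\Delta^p$ with $\theta_0<1$, let $z^*(\theta)$ be the point where the ray from $z^0$ in the direction $(\varsigma_1\theta_1,\dots,\varsigma_p\theta_p)$ meets this ellipsoid. Put
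$$z(\theta)=\theta_0z^0+(1-\theta_0)z^*(\theta),\qquad z(1,0,\dots,0)=z^0 .$$
The map $z$ is continuous and takes values in $O$, where $q>\alpha$. Also $\kappa(\gamma^0)=t>\alpha$. Thus
$$\sigma(\theta)=\big((\xi^0,z(\theta)),\gamma^0\big)$$
is a real point of $W$. It lies in $W_0$ if $\theta_0=0$, and in $W_k$ if $\theta_k=0$. So hypothesis (1) of Lemma 2 holds.

**Step 6: the contradiction.** The map
$$\omega\big((\xi,z),(\eta,\mu)\big)=\big(\operatorname{Im}f_l(\xi,\eta)\big)_{l\in[m]}$$
is odd under conjugation. By Lemma 2, it has a zero in $\bigcap_kW_k$. At that point all $f_l$ are real, $z=g(x(\xi),y^0)$ and $q(z)=t\mu^{-2}$. Hence
$$q\big(g(x(\xi),y(\eta))\big)=\mu^2q(z)=t .$$
Now (3.3) gives $\sum_lf_l^2=1-t<0$, which is impossible. Therefore $m\ge d+1$. ∎
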